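# Manipulation Is Hard to Hide in High Dimension: Near-Minimax Regret for Deterministic Strategic Classification with Euclidean Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online strategic classification with Massart noise, regular i.i.d. features and a known Euclidean manipulation budget $\gamma$, where only accepted agents reveal their labels. In this model Zhao, Mao and Liang (2025) obtained regret $\tilde O(d+\sqrt{(1+\gamma)dT})$ over $T$ cycles in dimension $d$, using linear classifiers. We determine the minimax regret over all deterministic classifiers, up to logarithmic factors. For a $k$-sparse target, a fixed positive noise bound, $2\le k\le\min\{d,T\}$ and $\gamma\le\sqrt d$, it is
$$\tilde\Theta\big(k+\sqrt{\gamma kT/d}\big).$$
For dense targets the $\sqrt T$ term therefore has no polynomial dependence on the dimension. For sparse targets, irrelevant features reduce it. Linear classifiers achieve neither effect. Our classifiers add a discrete set of accepted points just below a linear threshold. The same device lets a principal recover a manipulating agent's true features, with constant probability, to within $O(1/d)$ of the distance moved, and this order is optimal. The results assume exact best responses, which we do not know how to compute efficiently for the optimal classifier. A variant in which agents best respond by rounding has regret $\tilde O(k+\sqrt{\gamma kT}/d^{1/4})$.

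## 1 Introduction

A lender who publishes a linear approval rule loses information. Every applicant within manipulation distance $\gamma$ of the threshold moves onto it, so marginal applicants are pooled with comfortably qualified ones. If repayment is observed only for approved loans, then the most useful labels, those of the marginal applicants, are diluted in this pool.

Zhao, Mao and Liang [2025] formalized this problem with noisy labels and showed how to learn from the pool by contrasting two nearby thresholds. Their regret is of order $\sqrt{dT}$. The cause of the $\sqrt T$ is that a band of width $b$ must be studied through a pool of width $\gamma\gg b$. We ask how much of this pooling is forced by the agents' incentives, and how much by the choice of a linear rule.

We show that the unavoidable width of the pool is $\gamma/d$. The principal can place isolated accepted points, which we call *pins*, slightly below the threshold. Reaching a pin requires a sideways detour, and under a Euclidean cost a detour is cheaper for an agent who is already travelling far. In high dimension this weak preference becomes a sharp test of the distance travelled. The pins can be arbitrarily close to the threshold, so they change almost no decisions.

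We make three contributions. First, we give an algorithm with regret $\tilde O(k+\sqrt{\gamma kT/d})$ for $k$-sparse targets (Theorem 1). Second, we prove that no algorithm announcing deterministic classifiers, of any shape, does better by more than logarithmic factors when $\gamma\le\sqrt d$ (Theorem 2). Third, we show that a single report can reveal the true features to relative precision $1/d$, and no better (Theorem 3). The positive part of the last result needs no assumption on the feature distribution, the labels or the agents' budgets.

The table fixes a noise bound in $(0,1/2)$, takes $T\ge k$, and omits logarithms.

| Announced classifiers | Regret | Reference |
|---|---|---|
| Linear, $k=d$ | at most $d+\sqrt{(1+\gamma)dT}$ | Zhao et al. [2025] |
| Linear, $\gamma\le1$ | at least $k+\sqrt{\gamma kT}$ | Proposition 5 |
| Linear plus grid pins | at most $k+\sqrt{\gamma kT}/d^{1/4}$ | Theorem 1 |
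| Linear plus checksum pins | at most $k+\sqrt{\gamma kT/d}$ | Theorem 1 |
| Any deterministic, $\gamma\le\sqrt d$ | at least $k+\sqrt{\gamma kT/d}$ | Theorem 2 |

### 1.1 Related Literature

**Strategic Classification** The model of costly manipulation is due to Hardt et al. [2016]. Online linear versions include Chen et al. [2020], Ahmadi et al. [2021] and, with one-sided feedback, Harris et al. [2023]. The closest work is Zhao et al. [2025], from which we take the model and the idea of contrasting a pair of classifiers. Balcan and Beyhaghi [2025] avoid the pool by querying the labels of rejected agents, which our feedback model forbids.

Trachtenberg and Rosenfeld [2025] study nonlinear classifiers and observe that many of them induce the same final decisions. We use this freedom to make reports informative. Classifiers that announce acceptance probabilities [Braverman and Garg, 2020] are outside our scope.

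**Learning Halfspaces with Noise** Localized gradients for Massart noise come from Diakonikolas et al. [2020] and Zhang et al. [2020], and the latter also treat sparse targets. We combine them with hard thresholding at a relaxed sparsity level [Jain et al., 2014]. We claim no novelty for this outer loop.

**Screening and Geometry** Separating types through an action whose cost depends on the type goes back to Spence [1973]. Our pin sets use pairwise independent hashing [Carter and Wegman, 1979] and a second-moment argument of the kind used for random lattices [Rogers, 1955]. The lower bounds use displacement interpolation [McCann, 1997] and an elementary form of measure contraction [Ohta, 2007].

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean, and $v_S$ is the vector $v$ with the coordinates outside $S$ set to zero. The map $\mathrm{Top}_q$ keeps $q$ coordinates of largest magnitude and zeroes the others. For a unit vector $w$ we write $H_w=\{x:\langle w,x\rangle\ge0\}$, $s=\langle w,x\rangle$ and $x_\perp=x-sw$. We identify $w^\perp$ with $\mathbb R^m$, where $m=d-1$. For a function $W$ on $\mathbb R$, $\|W\|_1=\int|W|$.

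We put $\Lambda=\ln(dT)$ and assume $T\ge2$ and $2\le k\le d$. Unnumbered constants $c,C>0$ may change between occurrences. They depend only on the noise bound and the constants of Assumption 2.

## 2 Problem Setup

In each cycle $t\le T$ the principal announces a deterministic classifier, meaning a closed acceptance set $A_t\subseteq\mathbb R^d$. The principal may choose $A_t$ at random, but the agent sees the realized set. An agent $(x_t,y_t)$, drawn independently from a fixed distribution, reports $r_t$ and is accepted if $r_t\in A_t$. The principal always sees $r_t$, and sees $y_t\in\{\pm1\}$ only upon acceptance.

**Distributional Assumptions**

**Assumption 1** (Massart noise). There are a unit vector $w^\star$ with at most $k$ nonzero coordinates and a number $\bar\eta<1/2$ such that $\mathbb P(y\ne\operatorname{sgn}\langle w^\star,x\rangle\mid x)\le\bar\eta$. We write $h=1-2\bar\eta$.

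**Assumption 2** (Regular features). For constants $R,f_-,f_+,\nu>0$, every two-dimensional orthogonal projection of $x$ has a density $f$ with $f(z)\le f_+e^{-\nu\|z\|}$ everywhere and $f(z)\ge f_-$ for $\|z\|\le R$.

For $k=d$, both assumptions follow from those of Zhao et al. [2025]. Their Lemma 3 shows that a centered log-concave distribution satisfies Assumption 2 with constants depending only on the extreme eigenvalues of its covariance. Our lower bounds use two such distributions: the standard Gaussian, and the *Laplace distribution* with density $2^{-d}e^{-\sum_i|x_i|}$. The principal knows $T,k,\gamma,\bar\eta$ and the constants of Assumption 2.

**Agent Feature Manipulation** Acceptance is worth $2$ more than rejection, and reporting $r$ costs $2\|r-x\|/\gamma$. Hence an agent in
$$A^+=\{x:\operatorname{dist}(x,A)\le\gamma\}$$
reports a nearest point of $A$, and every other agent reports $x$. Ties among nearest points may be broken by any measurable rule.

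**Principal's Regret** Let $\mathrm{Err}(A)$ be the probability that the decision differs from $y$. The set $A^\star=\{r:\langle w^\star,r\rangle\ge\gamma\}$ has $(A^\star)^+=H_{w^\star}$. It makes the Bayes decisions, so it is optimal among all classifiers. The regret is
$$\mathrm{Reg}(T)=\sum_{t\le T}\big(\mathrm{Err}(A_t)-\mathrm{Err}(A^\star)\big).$$
Conditioning on $x$ gives
$$h\,\mathbb P(A^+\triangle H_{w^\star})\le\mathrm{Err}(A)-\mathrm{Err}(A^\star)\le\mathbb P(A^+\triangle H_{w^\star}).\tag{1}$$

## 3 The Algorithm

### 3.1 Overview of the Algorithm

Algorithm 1 takes one localized gradient step per batch. It estimates the gradient with a two-cycle probe (Algorithm 2), whose variance depends on a parameter $\sigma$ of the pin set. The constants $c_1,C_1,C_2$ come from Propositions 2 and 3, and we set
$$M=C_1+7,\qquad\kappa=\frac{c_1h}{2M},\qquad q=\min\{d,\ k+\lceil256k/\kappa^4\rceil\}.$$

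> **Algorithm 1: Main Algorithm** (stopped after $T$ cycles)
>
> 1. Announce $\mathbb R^d$ for $\lceil C_2q\Lambda\rceil$ cycles. Let $\bar v$ be the average of $yr$, and set $w_0=\mathrm{Top}_q(\bar v)/\|\mathrm{Top}_q(\bar v)\|$.
> 2. For $i=0,1,2,\dots$:
>    - Set $\rho_i=\sqrt2(1-\kappa^2/8)^i$, $b_i=\kappa\rho_i/8$ and $n_i=\lceil C_2q\Lambda(b_i+\sigma\gamma)/b_i^2\rceil$.
>    - Let $\bar G$ be the average of $n_i$ calls to Probe$(w_i,b_i)$.
>    - Set $v=w_i+\frac{\kappa\rho_i}{4M}\bar G$ and $w_{i+1}=\mathrm{Top}_q(v)/\|\mathrm{Top}_q(v)\|$.

### 3.2 Pinned Classifiers

**Definition 1.** A *pin set* is a random, nonempty, locally finite set $\Pi\subset\mathbb R^m$ whose law is translation invariant. Put $F(t)=\mathbb P(\operatorname{dist}(0,\Pi)^2\le t)$. The pin set is *$\sigma$-sharp* if
$$F(1)\ge\tfrac13\qquad\text{and}\qquad\int_0^1F(t)\,dt\le\sigma.$$

We use two examples. Let $\omega,\chi\in[0,1)^m$ and $\chi_0\in[0,1)$ be independent and uniform. Let $V_m$ be the volume of the unit ball, $\varepsilon=m^{-3/2}$ and $p=\varepsilon^m/V_m$. Define
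$$\Pi_{\rm grid}=\sqrt{12/(m+\sqrt m)}\,(\mathbb Z^m+\omega),$$
$$\Pi_{\rm check}=\{\varepsilon(n+\omega):n\in\mathbb Z^m,\ \operatorname{frac}(\chi_0+\langle\chi,n\rangle)<p\}.$$
The second set keeps those points of a fine grid that pass a random checksum.

**Proposition 1.** *$\Pi_{\rm grid}$ is $(2/\sqrt d)$-sharp. $\Pi_{\rm check}$ satisfies $F(t)\le t^{m/2}$ for $t\ge0$ and is $(2/(d+1))$-sharp.*

In the coordinates $(s,x_\perp)$, define the *pinned classifier*
$$A(w,a,\ell,\delta)=\{s\ge a+\delta\}\ \cup\ \big(\{a-\delta\}\times2\sqrt{\delta\ell}\,\Pi\big).$$

**Lemma 1.** *Let $0<\delta\le\gamma$ and $\ell>0$. Fix an agent $x$ and put $L=a-s$.*

1. *The agent is accepted if $L\le\gamma-\delta$ and rejected if $L>\gamma+\delta$.*
2. *The probability over $\Pi$ that the agent reports a pin depends only on $s$. It equals $F(L/\ell)\,\mathbb I(L\le\gamma)$ whenever $|L-\gamma|>\delta$.*
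3. *If the agent reports a pin, then $\|r_\perp-x_\perp\|^2\le8\delta\gamma$.*

With $\Pi_{\rm check}$ and $\ell\approx\gamma$, the pins attract a constant fraction of the marginal agents. The attraction decays exponentially, on the scale $\gamma/d$, as the agent's true position approaches the threshold.

### 3.3 Pairwise Contrast with Pins

> **Algorithm 2: Probe$(w,b)$**
>
> 1. If $\sigma\le\kappa$ and $b\le\gamma/2$, set $\delta=\kappa^2b^2/\gamma$. Announce $A(w,\gamma,\gamma-b,\delta)$ and then $A(w,\gamma+b,\gamma,\delta)$, each with a fresh pin set. Flag an agent who reports a pin.
> 2. Otherwise announce $\{s\ge\gamma\}$ and then $\{s\ge\gamma+b\}$. Flag an accepted agent whose report has $\langle w,r\rangle\le\gamma+b$.
> 3. With flag indicators $I^{(1)},I^{(2)}$, return $G=\big(I^{(1)}y^{(1)}r^{(1)}_\perp-I^{(2)}y^{(2)}r^{(2)}_\perp\big)/b$.

Flagged agents are accepted, so $G$ is observable. Step 2 uses the classifier pair of Zhao et al. [2025]. In Step 1 the two values of $\ell$ are chosen so that the flag probabilities nearly cancel above the band $0\le s<b$.

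**Proposition 2.** *There are constants $0<c_1\le1\le C_1$, depending only on Assumption 2, and $C_2$, depending also on $\kappa$, for which the following holds. Let $\Pi$ be $\sigma$-sharp, let $0<b\le R/2$, and let $w$ be a unit vector with $D=\|w-w^\star\|\le\sqrt2$. Then some vector $g\perp w$ satisfies:*

1. *$\|g\|\le C_1$ and $\langle g,w^\star\rangle\ge(c_1h-C_1\kappa)D-C_1b$.*
2. *If $\bar G$ averages at least $C_2q\Lambda(b+\sigma\gamma)/b^2$ probes, then with probability at least $1-T^{-3}$ we have $\|(\bar G-g)_S\|\le7\kappa$ for all $|S|\le3q$.*

*Moreover, each cycle of the probe has regret at most $C(D+b)$.*

Decreasing $c_1$ or increasing $C_1$ preserves item 1. We therefore also require $C_1\ge1/R$ and $c_1\le\mathbb E|\langle e,x\rangle|\le C_1$ for all unit $e$, as Lemma 2 permits. In particular $b_i\le\kappa\le R/2$.

### 3.4 Initialization and Batched Updates

**Proposition 3.** *If $C_2$ is a sufficiently large constant, then $\|w_0-w^\star\|\le\rho_0$ with probability at least $1-T^{-3}$.*

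**Proposition 4.** *If $\|w_i-w^\star\|\le\rho_i$ and batch $i$ is completed, then $\|w_{i+1}-w^\star\|\le\rho_{i+1}$ with conditional probability at least $1-T^{-3}$.*

## 4 Regret Guarantee

**Theorem 1.** *Under Assumptions 1 and 2, for every $\gamma>0$, Algorithm 1 with a $\sigma$-sharp pin set satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le C\big(k\Lambda\ln T+\sqrt{\sigma\gamma kT\Lambda}\big).$$
*The second term is $O(\sqrt{\gamma kT\Lambda/d})$ for $\Pi_{\rm check}$ and $O(\sqrt{\gamma kT\Lambda}/d^{1/4})$ for $\Pi_{\rm grid}$.*

With either pin set, the principal uses $\mathrm{poly}(d)$ real arithmetic and floor operations per cycle, since classifying a report only requires a membership test. With $\Pi_{\rm grid}$, an agent finds the nearest pin by rounding. The constant $C$ is polynomial in $1/h$. We have not optimized this dependence, and it is worse than that of Zhao et al. [2025].

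**Theorem 2.** *Fix $\bar\eta\in(0,1/2)$, and let $T\ge k$ and $0<\gamma\le\sqrt d$. Let $x$ have the Laplace distribution, and let labels be flipped with probability exactly $\bar\eta$. For every algorithm announcing closed sets, some $w^\star$ supported on the first $k$ coordinates gives*
$$\mathbb E[\mathrm{Reg}(T)]\ge c\,\frac{k+\sqrt{\gamma kT/d}}{\ln T}.$$

The two theorems determine the minimax regret up to logarithmic factors, for any constants in Assumption 2 that admit the Laplace distribution. For $k=d$ it is $\tilde\Theta(d+\sqrt{\gamma T})$. Once $d\ge\gamma T/k$, Theorem 1 gives regret $O(k\Lambda\ln T)$, and the polynomial dependence on $T$ disappears.

The next result shows that nonlinearity is needed for these effects.

**Proposition 5.** *Fix $\bar\eta\in(0,1/2)$, and let $T\ge k$ and $0<\gamma\le1$. With standard Gaussian features and flip probability $\bar\eta$, every algorithm that announces only affine halfspaces has $\mathbb E[\mathrm{Reg}(T)]\ge c(k+\sqrt{\gamma kT})/\ln T$ for some $k$-sparse $w^\star$.*

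## 5 Feature Recovery Guarantee

One layer of pins tests whether an agent came from far away. Several layers measure the distance.

**Theorem 3.**

*(a) Fix a unit vector $w$, a threshold $a$, numbers $0<L_-\le L_+$ and $\delta>0$. There are a random closed set $A$ with*
$$\{s\ge a\}\subseteq A\subseteq\{s\ge a-\delta\}$$
*and a decoder $\hat x(\cdot)$ with the following property. Fix any $x$ with $L=a-\langle w,x\rangle\in[L_-,L_+]$, and let $r$ be a nearest point of $A$ to $x$. Then for $1\le u\le d$,*
$$\mathbb P\big(\|\hat x(r)-x\|>4uL/d\big)\le8e^{-u/4}.$$

*(b) Let $x$ have the Laplace distribution and let $\gamma\le\sqrt d$. For every closed $A$, every Borel decoder $\hat x(\cdot)$ and every $\epsilon>0$,*
$$\mathbb P\big(r\ne x,\ \|\hat x(r)-x\|\le\epsilon\|r-x\|\big)\le24d\epsilon\;\mathbb P(r\ne x).$$

Part (a) uses only the fact that a manipulating agent picks a nearest accepted point. It therefore covers private and heterogeneous costs, provided each is a strictly increasing function of Euclidean distance.

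## 6 Concluding Remarks

With Euclidean costs, a deterministic classifier can narrow the pool of manipulating agents by a factor of order $d$, and in the worst case by no more. This factor governs both feature recovery and minimax regret.

The upper bounds have limitations. Agents must respond exactly to small cost differences, and the learning algorithm needs to know $\gamma$. We also know no efficient way to find the nearest point of $\Pi_{\rm check}$. It is open whether an $\tilde O(1/d)$-sharp pin set can admit polynomial-time nearest-point search, and what replaces the factor $d$ for other norms.

## A Technical Appendices

### A.1 Technical Lemmas

**Lemma 2.** *Let $w\perp e$ be unit vectors and let $j\ge0$ be an integer. With constants depending only on Assumption 2:*

*(a) $\mathbb E\big[|W(s)|\,|\langle e,x\rangle|^j\big]\le j!\,C^{j+1}\|W\|_1$, and $\mathbb E|\langle e,x\rangle|^j\le j!\,C^{j+1}$.*

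*(b) If $W\ge0$ is supported in $[0,R/2]$, then $\mathbb E\big[W(s)|\langle e,x\rangle|\big]\ge c\|W\|_1$.*

*(c) For every unit $w'$, $c\|w-w'\|\le\mathbb P(H_w\triangle H_{w'})\le C\|w-w'\|$.*

*Proof.* Let $z=\langle e,x\rangle$. The density of $(s,z)$ is at most $f_+e^{-\nu|z|}$ and at most $f_+e^{-\nu(|s|+|z|)/2}$. Integrating gives (a). The density is at least $f_-$ on $[0,R/2]\times[-R/2,R/2]$, which gives (b).

For (c), the symmetric difference projects to a planar double wedge whose angle $\theta$ lies between $\|w-w'\|$ and $\frac\pi2\|w-w'\|$. In polar coordinates its probability lies between $f_-R^2\theta$ and $2f_+\theta/\nu^2$. ∎

**Lemma 3** (Bernstein's inequality; Boucheron et al. [2013], Theorem 2.10). *Let $X_1,\dots,X_n$ be i.i.d. with $\mathbb E|X_1|^j\le j!\,VK^{j-2}/2$ for all integers $j\ge2$. With probability at least $1-2e^{-t}$, their average is within $\sqrt{2Vt/n}+Kt/n$ of its mean.*

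**Lemma 4.** *Let $S^\star=\operatorname{supp}w^\star$, and let $I$ be the set of coordinates kept by $\mathrm{Top}_q(v)$. Then $\|v_{S^\star\setminus I}\|\le\frac{\kappa^2}{16}\|v_{I\setminus S^\star}\|$.*

*Proof.* If $q=d$, the left side is zero. Otherwise $|S^\star\setminus I|\le k$ and $|I\setminus S^\star|\ge q-k\ge256k/\kappa^4$. Every coordinate in the first set is no larger in magnitude than every coordinate in the second. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 1.** The law of $\Pi_{\rm grid}$ is clearly translation invariant. Its squared distance from the origin is $\xi=\frac{12}{m+\sqrt m}\sum_{i\le m}U_i^2$, where the $U_i$ are independent and uniform on $[-\frac12,\frac12]$. Put $\Delta=1/(1+\sqrt m)$. Since $\mathbb EU_i^2=1/12$ and $\operatorname{Var}U_i^2=1/180$,
$$\mathbb E\xi=1-\Delta,\qquad\operatorname{Var}\xi=\tfrac45\Delta^2.$$
Cantelli's inequality gives $F(1)\ge5/9$. Also $\int_0^1F=\mathbb E(1-\xi)_+\le2\Delta\le2/\sqrt d$.

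Now consider $\Pi_{\rm check}$. We have $p\le1$, because the unit ball contains a cube of side $2/\sqrt m\ge\varepsilon$. A translation replaces $\omega$ by another uniform vector and shifts all labels $n$ by one integer vector. The uniform variable $\chi_0$ absorbs that shift, so the law is translation invariant.

For $n\ne n'$, the two values $\chi_0+\langle\chi,n\rangle$ and $\chi_0+\langle\chi,n'\rangle$ are independent and uniform modulo $1$. Thus grid points are kept pairwise independently, each with probability $p$. In particular the set is almost surely nonempty. The expected number of kept points in a ball of radius $\sqrt t$ is $pV_mt^{m/2}/\varepsilon^m=t^{m/2}$. Hence $F(t)\le t^{m/2}$ and $\int_0^1F\le2/(d+1)$.

Finally, condition on $\omega$, and let $N$ count the kept points in the unit ball. The cubes of side $\varepsilon$ centered at the grid points of that ball cover the ball of radius $1-\varepsilon\sqrt m/2=1-\frac1{2m}$. So $\mu=\mathbb EN\ge(1-\frac1{2m})^m\ge\frac12$. Pairwise independence gives $\mathbb EN^2\le\mu+\mu^2$. By Cauchy–Schwarz, $\mathbb P(N\ge1)\ge\mu/(1+\mu)\ge1/3$. ∎

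**Proof of Lemma 1.** Item 1 holds because the classifier contains $\{s\ge a+\delta\}$ and is contained in $\{s\ge a-\delta\}$.

Let $\xi=\operatorname{dist}\big(x_\perp/(2\sqrt{\delta\ell}),\Pi\big)^2$, which has distribution function $F$. This law has no atoms. Indeed, the points at a given distance from a countable set form a null set, and translation invariance with Fubini's theorem applies.

If $L<-\delta$, the agent is already accepted and reports no pin, in agreement with $F(L/\ell)=0$. Otherwise the squared distances to the nearest pin and to the halfspace differ by
$$(L-\delta)^2+4\delta\ell\xi-(L+\delta)^2=4\delta(\ell\xi-L).$$
Up to a null event, the agent therefore reports a pin exactly when $\xi<L/\ell$ and $(L-\delta)^2+4\delta\ell\xi\le\gamma^2$. With item 1, this proves item 2. A reported pin has $\|r_\perp-x_\perp\|^2=4\delta\ell\xi\le4\delta L\le8\delta\gamma$, which is item 3. ∎

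**Proof of Proposition 2.** Let $\phi_j(s)$ be the probability, given $x$, of being flagged in the $j$th cycle of the probe.

*Step 1: flag probabilities.* We claim that $\phi_1-\phi_2=W+E$, where
$$\tfrac13\mathbb I_{[0,b)}\le W\le\mathbb I_{[0,b)},\qquad\|E\|_1\le3\kappa b,\qquad\|\phi_1\|_1+\|\phi_2\|_1\le5b+2\sigma\gamma/\kappa,\tag{2}$$
and that flagged agents satisfy $\|r_\perp-x_\perp\|\le3\kappa b$.

In Step 2 of the probe, $\phi_1=\mathbb I_{[0,\gamma+b]}$, $\phi_2=\mathbb I_{[b,\gamma+b]}$ and $r_\perp=x_\perp$. Either $\gamma<2b$ or $\gamma<\sigma\gamma/\kappa$, so the claim holds with $E=0$.

In Step 1 of the probe, apply Lemma 1. Outside two intervals of total length $4\delta\le2\kappa b$,
$$\phi_1(s)=\mathbb I(s\ge0)\,F\Big(1-\frac{s-b}{\gamma-b}\Big),\qquad\phi_2(s)=\mathbb I(s\ge b)\,F\Big(1-\frac{s-b}{\gamma}\Big).$$
Let $W$ be the first expression restricted to $[0,b)$, where it is at least $F(1)\ge1/3$. On $[b,\infty)$ the second expression dominates the first. Their integrals there are $\gamma\int_0^1F$ and $(\gamma-b)\int_0^1F$, so their $L^1$ distance there is at most $\sigma b\le\kappa b$. Adding the exceptional intervals gives (2). Lemma 1 also gives $\|r_\perp-x_\perp\|\le\sqrt8\,\kappa b$.

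*Step 2: the mean.* Let $G^0$ be $G$ with each $r_\perp$ replaced by $x_\perp$. Then $\|G-G^0\|\le6\kappa$. The flag is independent of $y$ given $x$, so
$$g:=\mathbb EG^0=b^{-1}\,\mathbb E\big[y\,(W+E)(s)\,x_\perp\big].$$
This vector is orthogonal to $w$. Since $\|W+E\|_1\le4b$, Lemma 2(a) gives $\|g\|\le C_1$.

Write $w^\star=w\cos\theta+e\sin\theta$ with $e\perp w$ a unit vector, and let $z=\langle e,x\rangle$. Then $\langle w^\star,x_\perp\rangle=z\sin\theta=\langle w^\star,x\rangle-s\cos\theta$. When $|s|\le b$, Assumption 1 yields
$$\mathbb E[y\mid x]\,\langle w^\star,x_\perp\rangle\ge h|\langle w^\star,x\rangle|-b\ge h|z|\sin\theta-2b.$$
Consequently
$$b\,\langle g,w^\star\rangle\ge h\sin\theta\;\mathbb E\big[W(s)|z|\big]-2b\,\mathbb EW(s)-\sin\theta\;\mathbb E\big[|E(s)|\,|z|\big].$$
Since $D\le\sqrt2$, we have $D/\sqrt2\le\sin\theta\le D$. Lemma 2(a,b) and (2) now give item 1, with constants independent of $\kappa$ and $h$.

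*Step 3: concentration.* Each coordinate of $x_\perp$ equals $\langle e',x\rangle$ for some $e'\perp w$ with $\|e'\|\le1$. By Lemma 2(a), each coordinate $X$ of $bG^0$ satisfies
$$\mathbb E|X|^j\le2^{j-1}j!\,C^{j+1}\big(\|\phi_1\|_1+\|\phi_2\|_1\big).$$
Apply Lemma 3 with $t=3\Lambda$ and take a union bound over coordinates. With probability at least $1-T^{-3}$, the average of $n$ copies of $G^0$ is within
$$\frac Cb\Big(\sqrt{\frac{(b+\sigma\gamma)\Lambda}{\kappa n}}+\frac\Lambda n\Big)$$
of $g$ in every coordinate. For the stated $n$ and large $C_2$, this is at most $\kappa/\sqrt{3q}$. Together with $\|G-G^0\|\le6\kappa$, this proves item 2.

*Step 4: regret.* Each announced set has $A^+\triangle H_w\subseteq\{|s|\le2b\}$. Inequality (1) and Lemma 2(a,c) bound its regret by $C(D+b)$. ∎

**Proof of Proposition 3.** During initialization all agents report truthfully and reveal their labels. The vector $v^\circ=\mathbb E[yx]$ satisfies $\|v^\circ\|\le C_1$ and $\langle v^\circ,w^\star\rangle\ge c_1h=2\kappa M$.

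By Lemmas 2(a) and 3, with probability at least $1-T^{-3}$ every coordinate of $\bar v-v^\circ$ has magnitude at most $\kappa/\sqrt{3q}$. On this event Lemma 4 gives
$$\langle\mathrm{Top}_q(\bar v),w^\star\rangle\ge\langle\bar v,w^\star\rangle-\|\bar v_{S^\star\setminus I}\|\ge2\kappa M-\kappa-\tfrac{\kappa^2}{16}(C_1+\kappa)>0.$$
Hence $\|w_0-w^\star\|\le\sqrt2$. ∎

**Proof of Proposition 4.** Drop the index $i$, and put $D=\|w-w^\star\|\le\rho$ and $\alpha=\kappa\rho/(4M)$. Let $I$ be the set kept by $\mathrm{Top}_q(v)$, and let $S=I\cup S^\star\cup\operatorname{supp}w$. Then $|S|\le3q$.

On the event of Proposition 2, $\|\bar G_S\|\le M$. Since $g\perp w$ and $c_1h=2\kappa M$,
$$\langle\bar G_S,w^\star-w\rangle\ge(c_1h-C_1\kappa-7\kappa)D-C_1b\ge\kappa M(D-\rho/8).$$
Therefore
$$\begin{aligned}\|v_S-w^\star\|^2&\le D^2-2\alpha\kappa M(D-\rho/8)+\alpha^2M^2\\&=D^2-\tfrac{\kappa^2}2\rho D+\tfrac{\kappa^2}8\rho^2\\&\le\big(1-\tfrac{\kappa^2}2\big)D^2+\tfrac{\kappa^2}8\rho^2\le\big(1-\tfrac{3\kappa^2}8\big)\rho^2.\end{aligned}$$

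Next, $\mathrm{Top}_q(v)-w^\star=(v-w^\star)_{I\cup S^\star}-v_{S^\star\setminus I}$ and $\|v_{I\setminus S^\star}\|\le\|v_S-w^\star\|$. By Lemma 4,
$$\|\mathrm{Top}_q(v)-w^\star\|\le\big(1+\tfrac{\kappa^2}{16}\big)\big(1-\tfrac{3\kappa^2}{16}\big)\rho\le\big(1-\tfrac{\kappa^2}8\big)\rho.$$
Finally, $\bar G\perp w$ and $w$ is $q$-sparse, so $\|\mathrm{Top}_q(v)\|\ge\|v_{\operatorname{supp}w}\|\ge\langle v,w\rangle=1$. Normalizing is thus a projection onto the unit ball, which cannot increase the distance to $w^\star$. ∎

### A.3 The Geometry of Pooling

In this subsection $A$ is an arbitrary nonempty closed set, $\gamma\le\sqrt d$, and $x$ has the Laplace distribution. Write $P_n$ for the Laplace distribution on $\mathbb R^n$. Almost every point has a unique nearest point in $A$, since this holds wherever the Lipschitz function $\operatorname{dist}(\cdot,A)$ is differentiable.

Let $X$ be the set of points of $A^+$ with a unique nearest point $r(x)$. For $x\in X$ and $0\le t\le\frac1{2d}$, put
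$$\Phi_t(x)=(1-t)x+t\,r(x).$$
We need two facts. First, the ball about $\Phi_t(x)$ passing through $r(x)$ lies inside the ball about $x$ passing through $r(x)$. Hence
$$\Phi_t(x)\in X\qquad\text{and}\qquad r(\Phi_t(x))=r(x).\tag{3}$$
Second, adding $\|x-r(x)\|^2\le\|x-r(x')\|^2$ to its symmetric counterpart gives
$$\langle x-x',\,r(x)-r(x')\rangle\ge0.\tag{4}$$
In particular, $\|\Phi_t(x)-\Phi_t(x')\|\ge(1-t)\|x-x'\|$.

**Lemma 5.** *Let $n\le d$, and let $\Phi$ be a Borel map from a Borel set $E\subseteq\mathbb R^n$ to $\mathbb R^n$. Suppose that for all $z,z'\in E$,*
$$\|\Phi(z)-\Phi(z')\|\ge\big(1-\tfrac1{2d}\big)\|z-z'\|,\qquad\|\Phi(z)-z\|\le\tfrac\gamma{2d}.$$
*Then $P_n(\Phi(E))\ge P_n(E)/4$.*

*Proof.* The inverse of $\Phi$ is Lipschitz with constant $(1-\frac1{2d})^{-1}$. So $\Phi$ multiplies the Lebesgue measure of every Borel subset of $E$ by at least $(1-\frac1{2d})^n\ge\frac12$. Each point moves by at most $\sqrt d\,\gamma/(2d)\le\frac12$ in $\ell_1$. Thus the density at $\Phi(z)$ is at least $e^{-1/2}\ge\frac12$ times the density at $z$. ∎

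**Lemma 6** (Unavoidable pooling). *Let $E\subseteq Y\subseteq X$ be Borel sets with $\Phi_t(E)\subseteq Y$ for all $t\in[0,\frac1{2d}]$. Suppose that for some $\tau>0$, the sets $\Phi_t(E)$ and $\Phi_{t'}(E)$ are disjoint whenever $|t-t'|\ge\tau$. Then $\mathbb P(E)\le8d\tau\,\mathbb P(Y)$.*

*Proof.* The interval $[0,\frac1{2d}]$ contains at least $1/(2d\tau)$ nonnegative multiples of $\tau$. The corresponding images of $E$ are disjoint subsets of $Y$. By Lemma 5, each has probability at least $\mathbb P(E)/4$. ∎

For any feature distribution and any $b>0$, define
$$B=\{x\in A^+:|x_1|\le b\},\qquad J(A,b)=\mathbb E\big[\mathbb P(B\mid r)^2\big],\qquad\mathcal L(A)=\mathbb P(A^+\triangle H_{e_1}).$$
The quantity $J$ measures how well reports single out the accepted agents in a band. For Laplace or Gaussian features,
$$J(A,b)=\mathbb E\big[\mathbb I_B\,\mathbb P(B\mid r)\big]\le\mathbb P(B)\le b.\tag{5}$$
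The empty classifier has $J=0$.

**Lemma 7.** *For every closed $A$ and every $b>0$, $\;J(A,b)\le128\,\dfrac{db}\gamma\big(b+\mathcal L(A)\big)$.*

*Proof.* By (5) we may assume $b\le\gamma/(8d)$. We split $B\cap X$ according to the first coordinate $r_1$ of the report.

*Reports far from the band are diluted.* Let $S\subseteq A\cap\{|r_1|\ge\gamma/4\}$ be Borel, and put $Y=\{x\in X:r(x)\in S\}$ and $E=B\cap Y$. Suppose $\Phi_t(x)=\Phi_{t'}(x')$ with $x,x'\in E$. By (3) the two agents share a report $r$. Comparing first coordinates gives
$$|t-t'|\,|r_1|=|(1-t)x_1-(1-t')x_1'|\le2b.$$
So Lemma 6 applies with $\tau=9b/\gamma$. Since $S$ is arbitrary, $\mathbb P(B\mid r)\le72db/\gamma$ for almost every such report. These reports contribute at most $72db^2/\gamma$ to $J$.

*Reports near the band are expensive.* Let $E'=\{x\in B\cap X:|r_1(x)|<\gamma/4\}$. Fix $|s|\le b$ and consider the slice $E'_s=\{z\in\mathbb R^{d-1}:(s,z)\in E'\}$. Write $r(s,z)=(r_1,r_\perp)$ and set
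$$\Psi(z)=\big(1-\tfrac1{2d}\big)z+\tfrac1{2d}r_\perp.$$
Points of one slice have equal first coordinates, so (4) holds for the remaining coordinates alone. Hence $\Psi$ satisfies the hypotheses of Lemma 5, and $P_{d-1}(\Psi(E'_s))\ge P_{d-1}(E'_s)/4$.

Take $z\in E'_s$ and $s'\in[-\frac\gamma{8d},0)$, and put $\zeta=|r_1-s|$. Then $\zeta\le\gamma/2$, $|s'-s|\le\frac\gamma{4d}$ and $\|z-r_\perp\|^2\le\gamma^2-\zeta^2$. Therefore
$$\begin{aligned}\|(s',\Psi(z))-r\|^2&\le\Big(\zeta+\frac\gamma{4d}\Big)^2+\Big(1-\frac1{2d}\Big)(\gamma^2-\zeta^2)\\&\le\gamma^2+\frac{\gamma^2}{4d}+\frac{\gamma^2}{16d^2}-\frac{3\gamma^2}{8d}<\gamma^2.\end{aligned}$$
Thus $[-\frac\gamma{8d},0)\times\Psi(E'_s)\subseteq A^+\setminus H_{e_1}$. The density of $x_1$ is at least $1/4$ on this interval, so
$$\mathcal L(A)\ge\frac\gamma{8d}\cdot\frac14\cdot\frac14\,P_{d-1}(E'_s).$$
Integrating over $|s|\le b$ gives $\mathbb P(E')\le128\,db\,\mathcal L(A)/\gamma$. This bounds the remaining contribution to $J$. ∎

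### A.4 Proofs for Section 4

**Proof of Theorem 1.** There are at most $T$ batches, counting the initialization. By Propositions 3 and 4, with probability at least $1-T^{-2}$ every batch starts with $\|w_i-w^\star\|\le\rho_i$. The complementary event contributes at most $1$ to the expected regret, and the initialization contributes at most $Ck\Lambda$.

On the good event, each cycle of batch $i$ costs at most $C\rho_i$ by Proposition 2. The whole batch therefore costs at most
$$Cn_i\rho_i\le Ck\Lambda(1+\sigma\gamma/\rho_i).$$
Put $\rho_*=\max\{1/T,\sqrt{\sigma\gamma k\Lambda/T}\}$. The $\rho_i$ decrease geometrically, so the batches with $\rho_i\ge\rho_*$ cost at most $Ck\Lambda(\ln T+\sigma\gamma/\rho_*)$ in total. All other cycles together cost at most $CT\rho_*$. This proves the bound, and Proposition 1 supplies the two values of $\sigma$. ∎

Both lower bounds follow from the next lemma.

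**Lemma 8.** *Let $x$ be Laplace or standard Gaussian, let labels be flipped with probability $\bar\eta\in(0,1/2)$, and let $T\ge k$ and $\lambda\in(0,1]$. Suppose that every set an algorithm may announce satisfies*
$$J(A,b)\le C_0\,b\big(b+\mathcal L(A)\big)/\lambda\quad\text{for all }b>0,$$
*where $C_0$ is an absolute constant. Then some $w^\star$ supported on the first $k$ coordinates gives $\mathbb E[\mathrm{Reg}(T)]\ge c(k+\sqrt{\lambda kT})/\ln T$.*

*Proof.* Let $\epsilon\le1/4$ be a small constant, chosen at the end. Put
$$\Gamma=k+\sqrt{\lambda kT},\qquad b=\frac{\epsilon\Gamma}T,\qquad\beta=\frac b{2\ln(3T/\epsilon)}.$$
Then $\beta\le b\le1/2$. Let $\mathcal V$ be a maximal $(\beta/8)$-separated subset of the ball of radius $\beta$ in $\operatorname{span}(e_2,\dots,e_k)$. A volume comparison gives $|\mathcal V|\ge8^{k-1}$.

For $v\in\mathcal V$, let $H^v$ be the halfspace with normal $e_1+v$. By Lemma 2(c), for some $c_2\in(0,1]$,
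$$\mathbb P(H^v\triangle H^{v'})\ge c_2\beta\quad(v\ne v'),\qquad\mathbb P(H^v\triangle H_{e_1})\le C\beta.$$
Draw the target $v$ uniformly from $\mathcal V$. Let $Z=\sum_t\mathbb P(A_t^+\triangle H^v)$, where each probability is over a fresh $x$. By (1), it suffices to show $\mathbb EZ>c_2\beta T/8$. Suppose this fails.

*The transcript must be informative.* Let $\hat v$ minimize $\sum_t\mathbb P(A_t^+\triangle H^{v'})$ over $v'\in\mathcal V$. If $\hat v\ne v$, the triangle inequality gives $2Z\ge c_2\beta T$. By Markov's inequality, $\mathbb P(\hat v\ne v)\le1/4$. Fano's inequality then bounds the mutual information $\mathcal I$ between $v$ and the transcript:
$$\mathcal I\ge\tfrac34(k-1)\ln8-\ln2\ge k/3.\tag{6}$$

*The transcript cannot be informative.* The information $\mathcal I$ is at most the average over $v$ of $\mathrm{KL}(Q_v\|Q_0)$. Here $Q_v$ is the law of the transcript under target $H^v$, and $Q_0$ is its law under $H_{e_1}$. Given the past, the laws of $A_t$ and $r_t$ do not depend on the target, so only observed labels contribute.

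Given an accepted report $r$, the two probabilities of a positive label lie in $[\bar\eta,1-\bar\eta]$. They differ by at most $\mathbb P(H^v\triangle H_{e_1}\mid r)$. Moreover,
$$H^v\triangle H_{e_1}\subseteq\{|x_1|\le b\}\cup\{|\langle v,x\rangle|>b\}.$$
For unit $e$, the expectation $\mathbb E\exp(\langle e,x\rangle/2)$ equals $\prod_i(1-\langle e,e_i\rangle^2/4)^{-1}$ in the Laplace case and $\exp(1/8)$ in the Gaussian case. Both are at most $4/3$. Hence $\mathbb P(|\langle v,x\rangle|>b)\le3\exp(-b/(2\beta))=\epsilon/T$.

The chain rule and the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ now give
$$\mathcal I\le C\,\mathbb E\sum_tJ(A_t,b)+C\epsilon.$$
Our supposition implies $\mathbb E\sum_t\mathcal L(A_t)\le\mathbb EZ+C\beta T\le CbT$. Combining this with (5) and the hypothesis on $J$,
$$\mathcal I\le C\min\{Tb,\ Tb^2/\lambda\}+C\epsilon.$$
If $\lambda T\le k$, then $Tb\le2\epsilon k$. Otherwise $Tb^2/\lambda\le4\epsilon^2k$. In both cases $\mathcal I\le C\epsilon k$ with $C$ independent of $\epsilon$. For small $\epsilon$ this contradicts (6). ∎

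**Proof of Theorem 2.** By Lemma 7, Lemma 8 applies with $\lambda=\gamma/d$. ∎

**Proof of Proposition 5.** We verify the hypothesis of Lemma 8 with $\lambda=\gamma$ for $A=\{\langle w,r\rangle\ge a\}$. By (5) we may assume $b\le\gamma/2$ and $\mathcal L(A)<1/6$.

Since $\mathbb P(A^+\triangle H_w)=|\mathbb P(A^+)-\frac12|\le\mathcal L(A)$, we have $|a-\gamma|\le1$. We also have $\mathbb P(H_w\triangle H_{e_1})\le2\mathcal L(A)<1/3$, which gives $w_1\ge1/2$.

Given a report on the boundary of $A$, the variable $\langle w,x\rangle$ is a standard Gaussian conditioned on $[a-\gamma,a]\subseteq[-1,2]$. Its density is at most $e^2/\gamma$. The event $|x_1|\le b$ confines it to an interval of length at most $4b$. Thus boundary reports contribute at most $4e^2b^2/\gamma$ to $J$.

Every other agent $(x_1,z)\in B$ lies in $A$, so $[-\gamma/2,0)\times\{z\}\subseteq A^+\setminus H_{e_1}$. The set of such $z$ therefore has Gaussian measure $O(\mathcal L(A)/\gamma)$. These agents contribute $O(b\,\mathcal L(A)/\gamma)$ to $J$, with absolute constants. ∎

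### A.5 Proofs for Section 5

**Proof of Theorem 3(a).** Decreasing $\delta$ only strengthens the claim, so assume $\delta\le L_-/d^2$. Let $N=\lceil d\ln(eL_+/L_-)\rceil$. For $0\le j\le N$, put
$$\ell_j=L_-e^{j/d-1},\qquad\psi_j=\delta(4d)^{j-N}.$$
With independent copies $\Pi_j$ of $\Pi_{\rm check}$, define
$$A=\{s\ge a\}\ \cup\ \bigcup_{j=0}^N\Big(\{a-\psi_j\}\times\sqrt{2\psi_j\ell_j}\,\Pi_j\Big).$$
The decoder sets $\hat L=\ell_j$ if $r$ is a pin of layer $j$, and $\hat L=0$ if $r$ is not a pin. It returns $\hat x=(a-\hat L)w+r_\perp$.

The squared distance from $x$ to layer $j$ is $(L-\psi_j)^2+2\psi_j\ell_j\xi_j$, where the $\xi_j$ are independent with distribution function $F$. Compared with the squared distance $L^2$ to the halfspace, layer $j$ offers the saving
$$\Delta_j=2\psi_j\big(L-\psi_j/2-\ell_j\xi_j\big).$$
The agent takes the largest saving, with the halfspace offering zero. A chosen layer therefore has $\ell_j\xi_j\le L$. In every case,
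$$\|r_\perp-x_\perp\|\le\sqrt{2\delta L}\le\sqrt2\,L/d.\tag{7}$$

*Overestimates.* Since $m/2\ge d/4$, Proposition 1 gives
$$\mathbb P(\hat L>Le^{u/d})\le\sum_{j:\,\ell_j>Le^{u/d}}(L/\ell_j)^{d/4}\le\frac{e^{-u/4}}{1-e^{-1/4}}\le4.6\,e^{-u/4}.$$

*Underestimates.* Suppose $\ell_j\le Le^{-2/d}$ and $\xi_j\le1$. Since $e^{-2/d}\le1-1/d$ and $\psi_j\le L/d$, we get $\Delta_j\ge\psi_jL/d>0$. Every $i<j$ has $\Delta_i\le2\psi_iL\le\psi_jL/(2d)$. So the agent chooses a layer of index at least $j$, and $\hat L\ge\ell_j$.

Because $u\le d$, at least $u-3$ of the numbers $\ell_j$ lie in $[Le^{-u/d},Le^{-2/d}]$. By independence and $F(1)\ge1/3$,
$$\mathbb P(\hat L<Le^{-u/d})\le(2/3)^{u-3}\le3.4\,e^{-u/4}.$$

Outside these two events, $|\hat L-L|\le(e^{u/d}-1)L\le2uL/d$. With (7) and $u\ge1$, this gives $\|\hat x-x\|\le4uL/d$. ∎

**Proof of Theorem 3(b).** The claim is trivial for empty $A$. Otherwise use the notation of A.3, and put
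$$Y=X\setminus A,\qquad E=\{x\in Y:\|\hat x(r(x))-x\|\le\epsilon\|r(x)-x\|\}.$$
By (3), $\Phi_t(E)\subseteq Y$. Suppose $\Phi_t(x)=\Phi_{t'}(x')$ with $x,x'\in E$ and $t\ge t'$. The two agents share a report $r$. Their distances $L,L'$ to $r$ satisfy $(1-t)L=(1-t')L'$, so $L'\le L$ and $L-L'\ge(t-t')L$.

They also share the decoded point $\hat x(r)$, so
$$L-L'\le\|x-x'\|\le\epsilon(L+L')\le2\epsilon L.$$
Hence $t-t'\le2\epsilon$. Lemma 6 with $\tau=3\epsilon$ gives $\mathbb P(E)\le24d\epsilon\,\mathbb P(Y)$. ∎
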